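# On the Worst-Case Convergence Radius and Error Tolerance of the Schulz-Modified Fixed-Point Iteration for Discrete Algebraic Riccati Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dai and Bai replaced an inversion in the fixed-point iteration for the discrete algebraic Riccati equation by one Schulz step, and proved monotone convergence from one particular starting matrix. We determine how far this result extends, in the worst case over all equations with $Q\succ0$ and solution $X_\star\preceq\kappa Q$, where $\kappa\ge2$. The basic iteration converges globally and amplifies small relative errors by at most about $\kappa$. For the modified iteration we find the exact relative radius of convergence, which is $1/(\kappa-1)$ below the solution and slightly smaller above it. Even from the original starting matrix, the largest relative error per step that cannot destroy positive definiteness lies between $1/(8\kappa^2)$ and $1/(8(\kappa-1)^2)$. No fixed number of inner Schulz steps removes these losses. For one Schulz step, both orders of magnitude are attained by $3\times3$ equations. For random errors of mean zero and a start at the solution, the threshold is $\kappa^{-3/2}$, up to a factor logarithmic in the dimension and the number of steps.

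*Mathematics subject classification:* 15A24, 65F30, 65G50.

*Key words:* Discrete algebraic Riccati equation, Fixed-point iteration, Schulz iteration, Radius of convergence, Numerical stability.

## 1. Introduction

Consider the *discrete algebraic Riccati equation* (**DARE**)

$$X=A^T(X^{-1}+R)^{-1}A+Q,\tag{1.1}$$

with real $n\times n$ coefficients and $R=BG^{-1}B^T$, $G\succ0$. Here $\succeq$ denotes the Loewner order. We assume that $(A,B)$ is stabilizable and, except in Example 6.3, that $Q\succ0$. Then (1.1) has a unique positive definite solution $X_\star$, which determines the optimal linear-quadratic regulator [5]. Put

$$F(Y)=\big((A^TYA+Q)^{-1}+R\big)^{-1},\qquad Y_\star=(X_\star^{-1}+R)^{-1}.$$

The fixed-point iteration studied by Komaroff [4] can be written as $Y_{k+1}=F(Y_k)$, with $X_{k+1}=A^TY_kA+Q$. To avoid the outer inversion in $F$, Dai and Bai [2] used one step of the Schulz iteration [10]:

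$$X_{k+1}=A^TY_kA+Q,\qquad Y_{k+1}=Y_k\big(2I-(X_{k+1}^{-1}+R)Y_k\big).\tag{1.2}$$

This is the case $p=2$ of

$$Y_{k+1}=S_p(Y_k),\qquad S_p(Y)=F(Y)\Big(I-\big(I-F(Y)^{-1}Y\big)^p\Big),\tag{1.3}$$

where $p\ge2$ will always be even. Taking $m$ inner Schulz steps gives $p=2^m$.

Theorem 4.1 of [2] states that (1.2) converges monotonically from $Y_0=F(0)$, with the same bound on the R-convergence factor as the basic iteration. That paper also asserts, without proof, convergence from $Y_0=R^{-1}$ when $R\succ0$, and recommends a starting matrix below $Y_\star$ when $Q$ is singular. Since $S_p$ and $F$ have the same derivative at $Y_\star$, first-order analysis does not distinguish the two iterations. One might therefore expect them to be equally robust to warm starts and to errors.

The Schulz device was used earlier for $X+A^*X^{-1}A=Q$ by Zhan [14] and by Guo and Lancaster [3]; see [13] for another inversion-free scheme for the DARE. These analyses rest on monotonicity. Global convergence of the basic iteration belongs to the theory of order-preserving maps [6]. Rounding errors in the Schulz iteration for a fixed matrix are treated in [11], and failures in low precision are reported in [9]. Na and Lee [7] give divergence examples for a different single-loop Riccati scheme when its initial monotonicity condition is dropped. To our knowledge, neither the radius of convergence nor the error tolerance of (1.2) has been determined.

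For $\kappa\ge2$, let $\mathcal D_\kappa$ be the class of DAREs, of any order, with $X_\star\preceq\kappa Q$. Write $\theta=1-1/\kappa$. For $0\le\epsilon<1$, we call a sequence of symmetric matrices with $Y_0\succ0$ *$\epsilon$-perturbed* if

$$(1-\epsilon)S_p(Y_k)\preceq Y_{k+1}\preceq(1+\epsilon)S_p(Y_k)\tag{1.4}$$

as long as $S_p(Y_k)\succ0$. It *breaks down* if some $S_p(Y_k)$ is not positive definite.

The parameter $\kappa$ acts as a condition number: under such errors the basic iteration never breaks down, and its limiting relative error is at most about $\kappa\epsilon$. We prove three results for the modified iteration, each in the worst case over $\mathcal D_\kappa$.

1. We characterize, apart from a borderline case, the order intervals around $Y_\star$ from which (1.2) always converges. Their relative width is of order $1/\kappa$.
2. From $Y_0=F(0)$, the iteration (1.2) tolerates errors $\epsilon=1/(8\kappa^2)$ but not $\epsilon=1/(8(\kappa-1)^2)$. In this sense the Schulz step squares the condition number. We also find the sharp asymptotic tolerance for every even $p$.
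3. For $p=2$ both orders are attained with $n=3$. For unbiased random errors and $Y_0=Y_\star$, the threshold is $\kappa^{-3/2}$ up to a logarithmic factor.

Section 2 gives a one-step bound and a family of equations that attains it at every step. Sections 3, 4 and 5 prove the three results. Section 6 contains examples, including counterexamples to the two alternative starts of [2], and Section 7 concludes.

## 2. A One-Step Bound and Its Extremal Example

We begin with standard consequences of monotonicity and concavity.

**Lemma 2.1.** *Consider a DARE in $\mathcal D_\kappa$. Let $Y,Z\succeq0$ and $0\le c\le1\le b$. Then*

(i) *$F(0)\succeq\kappa^{-1}Y_\star$;*

(ii) *$Y\succeq cZ$ implies $F(Y)\succeq cF(Z)+(1-c)F(0)$;*

(iii) *$Y\succeq cY_\star$ implies $F(Y)\succeq(1-\theta(1-c))Y_\star$, and $Y\preceq bY_\star$ implies $F(Y)\preceq(1+\theta(b-1))Y_\star$.*

*Proof.* Part (i) follows from $Q^{-1}+R\preceq\kappa(X_\star^{-1}+R)$. Completing the square gives

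$$x^TF(Y)x=\min_w\big\{(x-R^{1/2}w)^T(A^TYA+Q)(x-R^{1/2}w)+w^Tw\big\}.\tag{2.1}$$

Hence $F$ is monotone and concave, which proves (ii). For (iii), apply (ii) to $Y\succeq cY_\star$ and to $Y_\star\succeq b^{-1}Y$, and use (i). □

By (iii), the basic iteration converges to $Y_\star$ from every $Y_0\succeq0$. Suppose it is perturbed as in (1.4), with $F$ in place of $S_p$ and $(\kappa-1)\epsilon<1$. Then (iii) encloses its iterates between multiples of $Y_\star$ whose coefficients tend to $(1\mp\epsilon)/(1\pm(\kappa-1)\epsilon)$. So its limiting relative error is at most

$$\kappa\epsilon/(1-(\kappa-1)\epsilon).\tag{2.2}$$

For $Y\succ0$, let $v(Y)$ be the least $v\ge0$ such that $Y\preceq(1+v)F(Y)$. For $0\le v\le1$ and $0<\mu\le1$, define

$$g(v)=\frac{1-v^p}{1+v},\qquad \Psi(v;\mu,\epsilon)=\frac{1+\epsilon}{\mu+(1-\mu)(1-\epsilon)g(v)}-1.$$

The function $\Psi$ is nonnegative, nondecreasing in $v$ and nonincreasing in $\mu$. A direct calculation gives

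$$\frac{1+v}{1+\Psi(v;\mu,\epsilon)}=1+\frac{h(v;\mu,\epsilon)}{1+\epsilon},\qquad h(v;\mu,\epsilon)=\mu v-(1-\mu)(1-\epsilon)v^p-(2-\mu)\epsilon.\tag{2.3}$$

**Lemma 2.2.** *Consider a DARE in $\mathcal D_\kappa$. Let $Y\succ0$, $v(Y)\le v<1$ and $F(Y)\preceq\beta Y_\star$ with $\beta\ge1$. Then*

$$0\prec g(v)Y\preceq S_p(Y)\preceq F(Y).\tag{2.4}$$

*Moreover, if $(1-\epsilon)S_p(Y)\preceq Y^+\preceq(1+\epsilon)S_p(Y)$, then*

$$v(Y^+)\le\Psi\big(v;1/(\kappa\beta),\epsilon\big).$$

*Proof.* A congruence takes $F(Y)$ to $I$ and $Y$ to $\operatorname{diag}(1-u_i)$, where $-v\le u_i<1$. It takes $S_p(Y)$ to $\operatorname{diag}(1-u_i^p)\preceq I$. The ratio $(1-u_i^p)/(1-u_i)$ is at least $1$ when $u_i\ge0$, and equals $g(|u_i|)\ge g(v)$ otherwise. This proves (2.4).

Put $c=(1-\epsilon)g(v)$ and $\mu=1/(\kappa\beta)$. Then $Y^+\succeq cY$ and $F(0)\succeq\mu F(Y)$. By Lemma 2.1(ii),

$$F(Y^+)\succeq(\mu+(1-\mu)c)F(Y).$$

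Combining this with $Y^+\preceq(1+\epsilon)F(Y)$ completes the proof. □

**Lemma 2.3.** *Suppose the unperturbed iterates (1.3) are positive definite and bounded, and that $v(Y_k)\le v_k<1$ with $\sum_kv_k<\infty$. Then $Y_k\to Y_\star$. In particular, (1.3) converges from $Y_0=F(0)$.*

*Proof.* The products $\gamma_k=\prod_{i<k}g(v_i)$ have a positive limit. By (2.4), the bounded sequence $Y_k/\gamma_k$ is nondecreasing. Hence $Y_k$ tends to some $Y\succ0$ with $S_p(Y)=Y$ and $v(Y)=0$. Every eigenvalue $u$ of $I-F(Y)^{-1}Y$ then satisfies $u^p=u$ and $0\le u<1$. Thus $F(Y)=Y$, and $Y=Y_\star$.

If $Y_0=F(0)$, Lemmas 2.1 and 2.2 give $v(Y_k)=0$ and $Y_k\preceq Y_\star$ by induction. □

Our extremal equations are scaled versions of the shift benchmark in [8] and [2, Example 5.3]. Let $J$ be the upper shift matrix of order $n$, and take

$$A=\sqrt\theta\,J,\qquad R=0,\qquad Q=\operatorname{diag}(1,\kappa^{-1},\dots,\kappa^{-1}).\tag{2.5}$$

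Then $X_\star=Y_\star=I$, and the equation belongs to $\mathcal D_\kappa$. For $Y=\operatorname{diag}(y_j)$ we have $F(Y)=\operatorname{diag}(t_j)$ and $S_p(Y)=\operatorname{diag}(s_j)$, where

$$t_1=1,\qquad t_j=\theta y_{j-1}+\kappa^{-1}\quad(j\ge2),\qquad s_j=t_j\big(1-(1-y_j/t_j)^p\big).\tag{2.6}$$

We say that a positive diagonal $Y$ has a *front at $j$ of height $v\ge0$* if

$$y_j=(1+v)t_j\ge1,\qquad y_i=t_i\quad\text{for all }i>j.$$

A front of height at least $1$ gives $s_j\le0$, which is a breakdown.

**Lemma 2.4.** *For the data (2.5), let $Y$ have a front at $j<n$ of height $v$, and let $S_p(Y)\succ0$. Then there is a diagonal $Y^+$ with $(1-\epsilon)S_p(Y)\preceq Y^+\preceq(1+\epsilon)S_p(Y)$ that has a front at $j+1$ of height*

$$\Psi\big(v;1/(\kappa t_{j+1}),\epsilon\big).$$

*Here $t_{j+1}\ge1$ and $y^+_{j+1}=(1+\epsilon)t_{j+1}$.*

*Proof.* We have $s_j=g(v)y_j$, and $s_i=y_i=t_i\ge1$ for $i>j$. Set $y_i^+=s_i$ for $i<j$, and

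$$y_j^+=(1-\epsilon)s_j,\qquad y_{j+1}^+=(1+\epsilon)s_{j+1},\qquad y_i^+=\theta y_{i-1}^++\kappa^{-1}\quad(i>j+1).$$

By induction, $0\le y_i^+-y_i\le\epsilon\theta y_{i-1}\le\epsilon y_i$ for $i>j+1$. So $Y^+$ is admissible. With $c=(1-\epsilon)g(v)$ and $\mu=1/(\kappa t_{j+1})$,

$$t_{j+1}^+=c\theta y_j+\kappa^{-1}=(\mu+(1-\mu)c)\,t_{j+1}.$$

Dividing $y^+_{j+1}$ by this quantity gives the height. □

Thus an entry that is too large for its target is corrected by too much, and the overshoot lowers the target of the next entry.

## 3. The Radius of Convergence

In this section $\epsilon=0$. Let $0<a\le1\le b$, and consider starting matrices with

$$aY_\star\preceq Y_0\preceq bY_\star.\tag{3.1}$$

We call (3.1) *safe* if, for every DARE in $\mathcal D_\kappa$ and every such $Y_0$, the iteration (1.3) does not break down and $Y_k\to Y_\star$. We call it *unsafe* if, for some DARE in $\mathcal D_\kappa$ and some such $Y_0$, the iteration breaks down and neither $Y_k\to Y_\star$ nor $X_k\to X_\star$ holds.

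Put $b_k=1+\theta^k(b-1)$, and define

$$v_0=\frac{b}{1-\theta(1-a)}-1,\qquad v_{k+1}=\Psi\big(v_k;1/(\kappa b_{k+1}),0\big)\quad\text{as long as }v_k<1.\tag{3.2}$$

**Theorem 3.1.** *If all $v_k<1$ and $\sum_kv_k<\infty$, then (3.1) is safe. If some $v_k\ge1$, then (3.1) is unsafe, and an equation of order $k+3$ shows this.*

*Proof.* Lemma 2.1(iii) gives $v(Y_0)\le v_0$. In the first case, Lemmas 2.1 and 2.2 give, by induction,

$$0\prec Y_k\preceq b_kY_\star,\qquad F(Y_k)\preceq b_{k+1}Y_\star,\qquad v(Y_k)\le v_k.$$

So Lemma 2.3 applies.

In the second case, take (2.5) with $n=k+3$ and

$$Y_0=\operatorname{diag}(a,b_0,b_1,\dots,b_{k+1}).\tag{3.3}$$

This matrix satisfies (3.1) and has a front at $2$ of height $v_0$. By Lemma 2.4, unless breakdown occurs earlier, $Y_i$ has a front at $i+2$ of height $v_i$, with diagonal entry $b_i$ there. Entries beyond the front do not change. Hence an entry with index at most $k+2$ becomes nonpositive.

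Let $j$ be the smallest index for which this ever happens. Then $t_j>0$ at every step. By (2.6), once $y_j\le0$, it remains so for as long as the iteration is defined. From then on the $(j+1)$-st diagonal entry of the $X$-iterates is at most $1/\kappa$. So neither sequence converges to $I$. □

For the iteration of Dai and Bai, the recursion can be solved explicitly.

**Theorem 3.2.** *Let $p=2$ and*

$$\Gamma=\big(b-1+\theta(1-a)\big)\sum_{k=0}^\infty\frac{\theta^k}{1+\theta^k(b-1)}.$$

*Then (3.1) is safe if $\Gamma<1$ and unsafe if $\Gamma>1$.*

*Proof.* Put $d=b-1+\theta(1-a)$ and $c_k=\theta^k/b_k$. The case $d=0$ is trivial. Since $g(v)=1-v$ and $1-1/(\kappa b_{k+1})=\theta b_k/b_{k+1}$, the recursion (3.2) becomes

$$\frac{c_{k+1}}{v_{k+1}}=\frac{c_k}{v_k}-c_{k+1},\qquad \frac{c_0}{v_0}=\frac1d-c_0.$$

Therefore

$$\frac{c_k}{v_k}=\frac1d-\sum_{i=0}^kc_i=\frac{1-\Gamma}{d}+\sum_{i>k}c_i.\tag{3.4}$$

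If $\Gamma>1$, the right-hand side is eventually negative. So the recursion must stop at some $v_k\ge1$.

Now let $\Gamma<1$. The $b_i$ are nonincreasing and $\theta\ge1/2$, so $\sum_{i>k}c_i\ge c_k\theta/(1-\theta)\ge c_k$. By (3.4), $v_k<1$ and $v_k\le d\theta^k/(1-\Gamma)$. Theorem 3.1 applies in both cases. □

**Corollary 3.1.** *Let $p=2$.*

(i) *The interval $(1-r)Y_\star\preceq Y_0\preceq Y_\star$ is safe for $r<1/(\kappa-1)$ and unsafe for $1/(\kappa-1)<r<1$. In the unsafe case, $Y_0$ can be chosen to differ from $Y_\star$ in a single entry.*

(ii) *The interval $Y_\star\preceq Y_0\preceq(1+r)Y_\star$ is safe for $r<r_+$ and unsafe for $r>r_+$, where*

$$\sum_{k=0}^\infty\frac{r_+\theta^k}{1+r_+\theta^k}=1,\qquad \frac1\kappa<r_+<\frac1{\kappa-1}.$$

*In the unsafe case, $Y_0$ can be chosen with $Y_\star\preceq F(Y_0)\preceq Y_0$.*

*Proof.* Set $b=1$ or $a=1$ in Theorem 3.2 and in (3.3). The series in (ii), as a function of $r$, is increasing and lies strictly between $r\kappa/(1+r)$ and $r\kappa$. □

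In case (ii), the basic iteration from the same $Y_0$ decreases monotonically to $Y_\star$.

**Corollary 3.2.** *Let $p$ be even, $0<r<1$, and*

$$\bar v=(\kappa-1)^{-1/(p-1)},\qquad r_p=\frac{\bar v}{\theta(1+\bar v)}.$$

*The interval $(1-r)Y_\star\preceq Y_0\preceq Y_\star$ is safe for $r<r_p$ and unsafe for $r>r_p$.*

*Proof.* Here $\mu=1/\kappa$ at every step, $v_0=\theta r/(1-\theta r)$, and $h(v;\mu,0)=(v-(\kappa-1)v^p)/\kappa$.

If $r<r_p$, then $v_0<\bar v\le1$. By (2.3), $v_k$ decreases to $0$, and $v_{k+1}/v_k\to\theta$. So $\sum_k v_k<\infty$.

If $r>r_p$, then either $v_0\ge1$ or $h<0$ on $[v_0,1]$. In the latter case $1+v_k$ grows geometrically until $v_k\ge1$. □

Hence a radius bounded below independently of $\kappa$ requires at least $\log_2\log\kappa-O(1)$ inner Schulz steps.

## 4. The Tolerance to Errors

We now return to the starting matrix of [2]. Let $\epsilon_p(\kappa)$ be the supremum of those $\epsilon$ for which no $\epsilon$-perturbed sequence with $Y_0=F(0)$ breaks down, for any DARE in $\mathcal D_\kappa$.

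**Theorem 4.1.** *For every $\kappa\ge2$,*

$$\frac1{8\kappa^2}\le\epsilon_2(\kappa)\le\frac1{8(\kappa-1)^2}.\tag{4.1}$$

*For every fixed even $p$, as $\kappa\to\infty$,*

$$\epsilon_p(\kappa)=(1+o(1))\,\frac{p-1}{2}\,(p\kappa)^{-p/(p-1)}.\tag{4.2}$$

*Proof.* We first establish two criteria.

*A criterion for no breakdown.* Let $(\kappa-1)\epsilon<1$, and put

$$\beta=\frac1{1-(\kappa-1)\epsilon},\qquad \mu=\frac1{\kappa\beta}.$$

Suppose that $h(\hat v;\mu,\epsilon)\ge0$ for some $\hat v\in[0,1)$. We claim that $F(Y_k)\preceq\beta Y_\star$ and $v(Y_k)\le\hat v$ for all $k$, which excludes breakdown.

The claim holds for $k=0$. If it holds for $k$, then (2.4) gives $Y_{k+1}\preceq(1+\epsilon)\beta Y_\star$. Since $1+\theta((1+\epsilon)\beta-1)=\beta$, Lemma 2.1(iii) gives $F(Y_{k+1})\preceq\beta Y_\star$. Lemma 2.2 and (2.3) give $v(Y_{k+1})\le\hat v$.

*A criterion for breakdown.* Suppose that $\epsilon>0$ and $h(v;1/\kappa,\epsilon)<0$ on $[0,1]$. By (2.3), the recursion $v\mapsto\Psi(v;1/\kappa,\epsilon)$, started at $0$, reaches a value at least $1$ in finitely many steps, say $K$.

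Take (2.5) with $n=K+1$, and first iterate without errors. By Lemma 2.3, $S_p(Y_k)\to I$, so eventually (1.4) allows the choice $Y_{k+1}=I$. This matrix has a front at $1$ of height $0$. From then on, choose the errors as in Lemma 2.4. Since $t_{j+1}\ge1$, monotonicity of $\Psi$ shows that the heights dominate the above recursion. So the sequence breaks down within $K$ further steps.

*Proof of (4.1).* Take $\epsilon=1/(8\kappa^2)$ and $\hat v=1/(2\kappa)$. Then $\kappa\mu\ge1-1/(8\kappa)$, and

$$h(\hat v;\mu,\epsilon)\ge\mu(\hat v+\hat v^2+\epsilon)-\hat v^2-2\epsilon\ge\frac1{2\kappa^2}\Big[\Big(1-\frac1{8\kappa}\Big)\Big(1+\frac3{4\kappa}\Big)-1\Big]>0.$$

This gives the lower bound. For the upper bound,

$$\max_{v\ge0}h(v;1/\kappa,\epsilon)=\frac1{4\kappa(\kappa-1)(1-\epsilon)}-\frac{(2\kappa-1)\epsilon}{\kappa}.$$

At $\epsilon=1/(8(\kappa-1)^2)$ this is negative precisely when $(2\kappa-1)\epsilon<1$, which holds for $\kappa\ge2$.

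*Proof of (4.2).* With $\sigma=(1-\mu)(1-\epsilon)$,

$$\max_{v\ge0}h(v;\mu,\epsilon)=(p-1)(\mu/p)^{p/(p-1)}\sigma^{-1/(p-1)}-(2-\mu)\epsilon,$$

and the maximum is attained at $v=(\mu/(p\sigma))^{1/(p-1)}$. Fix $t>0$, and let $\epsilon=t\,\frac{p-1}2(p\kappa)^{-p/(p-1)}$. Then $\kappa\epsilon\to0$. In both criteria $\kappa\mu\to1$, $\sigma\to1$, and the maximizer tends to $0$. The maximum therefore equals

$$(p-1)(p\kappa)^{-p/(p-1)}(1-t+o(1)).$$

For large $\kappa$, the first criterion applies when $t<1$ and the second when $t>1$. □

In particular, $\kappa\,\epsilon_p(\kappa)\to0$ for every fixed even $p$. So errors that can destroy the modified iteration leave the basic iteration with a vanishing relative error, by (2.2).

## 5. Equations of Order Three and Random Errors

In this section $p=2$. The order of the extremal equations above grows with $\kappa$. At the cost of constant factors, the shift can be replaced by a cycle of length three. Let $\Pi e_j=e_{j-1}$, with indices modulo $3$, and take

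$$A=\sqrt\theta\,\Pi,\qquad R=0,\qquad Q=\kappa^{-1}I_3.\tag{5.1}$$

Again $X_\star=Y_\star=I$. For diagonal iterates, $t_j=\theta y_{j-1}+\kappa^{-1}$ for all $j$ modulo $3$.

We use logarithmic coordinates that move with the cycle. Put $w_i^{(k)}=\log (Y_k)_{i+k,i+k}$. Suppose that entry $i+k+1$ of $S_2(Y_k)$ is multiplied by $\exp(\xi_i^{(k)})$ to give $Y_{k+1}$. Then

$$w_i^{(k+1)}=\tau(w_i^{(k)})-\phi(\sigma_i^{(k)})+\xi_i^{(k)},\qquad \sigma_i^{(k)}=w_{i+1}^{(k)}-\tau(w_i^{(k)}),\tag{5.2}$$

where

$$\tau(w)=\log(\theta e^w+\kappa^{-1}),\qquad \phi(s)=-s-\log(2-e^s).$$

Breakdown occurs exactly when some $\sigma_i^{(k)}\ge\log2$.

The function $\tau$ is increasing, and $\tau(w)-w=O(|w|/\kappa)$ for $|w|\le3$. We have $\phi(0)=\phi'(0)=0$ and $\phi''(s)=2e^s/(2-e^s)^2$. Writing $\psi(s)=\phi(-s)$, we obtain

$$\phi(s)\ge s^2\quad(0\le s<\log2),\qquad \tfrac18s^2\le\psi(s)\le s^2,\quad 0\le\psi'(s)\le\tfrac45\quad(0\le s\le1).\tag{5.3}$$

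Let $N_k=\sum_{l<k}\xi^{(l)}\in\mathbf R^3$ be the accumulated error, and let $q=(-1,0,-1/4)$.

**Lemma 5.1.** *There is an absolute constant $\eta\in(0,1)$ with the following property. Let $1/(\eta\kappa)\le\alpha\le\eta$, let $K$ be an integer with $1\le K\le\eta/\alpha$, and let $Y_0=I$. If*

$$\big\|N_k-\alpha\min\{1,k/K\}\,q\big\|_\infty\le\eta\alpha\qquad(0\le k\le K+4/\alpha),$$

*then the sequence breaks down within $K+4/\alpha$ steps.*

*Proof.* All implied constants are absolute, and $\eta$ is taken sufficiently small. While $\|w^{(k)}\|_\infty\le2\alpha$, one step of (5.2) changes $w^{(k)}-N_k$ by $O(\alpha^2)$. By induction this bound on $w^{(k)}$ holds up to step $K$, and

$$w^{(K)}=\alpha q+O(\eta\alpha).$$

For $k\ge K$, put $z=w^{(k)}-(N_k-N_K)$, so that $\|z-w^{(k)}\|_\infty\le2\eta\alpha$. Define

$$d_1=z_2-z_1,\qquad d_2=z_2-z_3,\qquad d_3=d_1-d_2.$$

At step $K$ we have $d_1\le1$ and

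$$d_1\ge0.9\alpha,\qquad 0\le d_2\le d_1/2,\qquad |z_2|\le d_1.\tag{5.4}$$

Assume that (5.4) and $d_1\le1$ hold at some step. Then $\|w^{(k)}\|_\infty\le3d_1$ and $1/\kappa=O(\eta d_1)$. Consequently

$$\tau(w_i)-w_i=O(\eta d_1^2),\qquad(\sigma_1,\sigma_2,\sigma_3)=(d_1,-d_2,-d_3)+O(\eta d_1).$$

If no breakdown occurs at this step, put $f=\phi(\sigma_1)$. By (5.3), $f\ge d_1^2-O(\eta d_1^2)$. Denote the next step by primes. Up to errors $O(\eta d_1^2)$, the recursion (5.2) reads

$$z_1'=z_1-f,\qquad z_2'=z_2-\psi(d_2),\qquad z_3'=z_3-\psi(d_3).$$

Using (5.3) and $d_1/2\le d_3\le d_1$, we obtain, up to errors of the same size,

$$\begin{aligned}
d_1'&=d_1+f-\psi(d_2)\ge d_1+\tfrac34d_1^2,\\
d_2'&=d_2-\psi(d_2)+\psi(d_3)\ge\tfrac1{32}d_1^2,\\
d_1'-2d_2'&=(d_3-d_2)-\big(\psi(d_3)-\psi(d_2)\big)+f-\psi(d_3)\\
&\ge\tfrac15(2d_3-d_1)+d_1^2-d_3^2\ge\tfrac15d_1^2,\\
|z_2'|&\le d_1+\tfrac14d_1^2.
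\end{aligned}$$

The last bound on $d_1'-2d_2'$ follows from concavity in $d_3$, by checking $d_3=d_1/2$ and $d_3=d_1$.

For small $\eta$, it follows that (5.4) persists, that $d_1'\ge d_1+d_1^2/2$, and that $|z_2'|\le3/2$. Hence $1/d_1'\le1/d_1-1/3$. Unless breakdown occurs earlier, we reach $d_1'>1$ before step $K+4/\alpha$. At that step, monotonicity of $\tau$ gives

$$\sigma_1'\ge z_2'-2\eta\alpha-\tau(z_2'-1+2\eta\alpha)=1-O(\eta)>\log2.$$

This is a breakdown. □

**Theorem 5.1.** *There are absolute constants $C,c,\epsilon_0,\kappa_0>0$ such that the following hold for (1.2), the data (5.1), and every $\kappa\ge\kappa_0$.*

(i) *The unperturbed iteration breaks down from some $Y_0$ with $(1-C/\kappa)Y_\star\preceq Y_0\preceq Y_\star$.*

(ii) *Some $(C/\kappa^2)$-perturbed sequence with $Y_0=F(0)$ breaks down.*

(iii) *Let $C\kappa^{-3/2}\le\epsilon\le\epsilon_0$ and $Y_0=Y_\star$. After every step, multiply each diagonal entry by $1\pm\epsilon$, with independent fair signs. Then, with probability at least $c$, breakdown occurs within $5\epsilon^{-2/3}$ steps.*

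*Proof.* For (i), use Lemma 5.1 with $\alpha=1/(\eta\kappa)$, $K=1$, $\xi^{(0)}=\alpha q$, and no further errors. Regard $Y_1$ as the starting matrix.

For (ii), first reach $I$ as in the proof of Theorem 4.1. Then use the same $\alpha$, take $K=\lfloor\eta^2\kappa\rfloor$, and apply the error $\xi=\alpha q/K$ for $K$ steps. These errors have size $O(\kappa^{-2})$.

For (iii), take $\alpha=\epsilon^{2/3}$ and $K=\lfloor\eta/\alpha\rfloor$. The errors are $\xi_i^{(k)}=\pm\alpha^{3/2}+O(\alpha^3)$. By Donsker's theorem [1], as $\epsilon\to0$ the process $t\mapsto N_{\lfloor t/\alpha\rfloor}/\alpha$ converges in law on $[0,5]$ to standard Brownian motion in $\mathbf R^3$. With positive probability, Brownian motion stays within $\eta/2$ of the continuous path $\min\{1,t/\eta\}q$ on this interval. So for small $\epsilon$, the hypothesis of Lemma 5.1 holds with probability bounded below. □

The exponent $3/2$ cannot be improved, in any dimension.

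**Theorem 5.2.** *Consider a DARE of order $n$ in $\mathcal D_\kappa$. Let $\{Y_k\}$ be a random $\epsilon$-perturbed sequence for (1.2) with $Y_0=Y_\star$, such that $\mathbf E[Y_{k+1}\mid Y_0,\dots,Y_k]=S_2(Y_k)$ before breakdown. Let $K\ge1$, $0<\delta<1$ and $\Lambda=\log(2nK/\delta)$. If*

$$\epsilon\le\frac1{240\,\kappa^{3/2}\Lambda^{1/2}},$$

*then with probability at least $1-\delta$ there is no breakdown in the first $K$ steps, and*

$$(1-r)Y_\star\preceq Y_k\preceq(1+r)Y_\star\quad(k\le K),\qquad r=12\epsilon\sqrt{\kappa\Lambda}.$$

*Proof.* We may assume $\epsilon>0$ and, after a congruence, $Y_\star=I$. Note that $r\le1/(20\kappa)$. Let $Y=I+\Delta$ with $\|\Delta\|_2\le r$.

In (2.1), substitute $w=W_1x+W_2\tilde w$, where $W_1x$ is the minimizer for $Y=I$. Choose the nonsingular matrix $W_2$ so that the quadratic form for $Y=I$ becomes $\|x\|_2^2+\|\tilde w\|_2^2$. The form for $Y=I+\Delta$ then has matrix $I+E$, with $\|E\|_2\le r$ and leading block $E_{11}=M^T\Delta M$, where $M=A(I-R^{1/2}W_1)$. Taking the Schur complement gives

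$$\|F(Y)-I-M^T\Delta M\|_2\le r^2/(1-r).$$

The same estimate holds with $\|\Delta\|_2$ in place of $r$. Taking $\Delta=(b-1)I$ and letting $b\downarrow1$ in Lemma 2.1(iii) shows that $\|M\|_2^2\le\theta$.

Now put $T=F(Y)$. We have $\|T-I\|_2\le r$ and $S_2(Y)=T-(T-Y)T^{-1}(T-Y)$. Hence $0\prec S_2(Y)\preceq2I$ and

$$\|S_2(Y)-I-M^T\Delta M\|_2\le10r^2.\tag{5.5}$$

Let $\Xi_j=Y_{j+1}-S_2(Y_j)$ if $\|Y_i-I\|_2\le r$ for all $i\le j$, and let $\Xi_j=0$ otherwise. These are martingale differences of norm at most $2\epsilon$. Put

$$Z_k=\sum_{j<k}(M^T)^{k-1-j}\,\Xi_j\,M^{k-1-j}.$$

We use the matrix Azuma inequality [12, Theorem 7.1]: a sum of symmetric $n\times n$ martingale differences with norms at most $a_j$ has norm at least $t$ with probability at most $2n\exp(-t^2/(8\sum a_j^2))$. For $Z_k$ we may take $\sum a_j^2\le4\epsilon^2\kappa$. So with probability at least $1-\delta$, we have $\|Z_k\|_2\le r/2$ for all $k\le K$.

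On this event, (5.5) and induction give

$$\|Y_k-I\|_2\le\|Z_k\|_2+10\kappa r^2\le r.\qquad\square$$

## 6. Examples

The following examples concern (1.2) and are computed in exact arithmetic.

**Example 6.1.** Take (2.5) with $n=\kappa=4$ and $Y_0=\operatorname{diag}(1/2,1,1,1)$. Then $0\prec Y_0\preceq Y_\star$ and $\Gamma=3/2$. We obtain

$$Y_1=\operatorname{diag}\big(\tfrac34,\tfrac25,1,1\big),\qquad Y_2=\operatorname{diag}\big(\tfrac{15}{16},\tfrac{196}{325},\tfrac2{11},1\big),\qquad (Y_3)_{44}=-\tfrac{10}{17}.$$

The basic iteration reaches $Y_\star$ from the same matrix in four steps.

Whenever the first iterate that is not positive definite has a negative eigenvalue, as here, continuity shows that the breakdown persists for all nearby data. These include data with $\det A\ne0$ and $R\succ0$.

**Example 6.2.** At the end of Section 4 of [2], the iteration is said to converge monotonically from $Y_0=R^{-1}$ whenever $R\succ0$. Take $n=1$, $A=1/2$, $Q=1/4$ and $R=1$. Then $X_1=1/2$, $Y_1=-1$ and $X_2=0$, so $Y_2$ is undefined.

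**Example 6.3.** Take $n=4$, $A=J/2$, $Q=e_1e_1^T$ and $R=e_4e_4^T$, so that $X_\star=\operatorname{diag}(1,1/4,1/16,1/64)$. The rule in [2] for singular $Q$ gives

$$Y_0=(\widehat Q^{-1}+R)^{-1},\qquad\widehat Q=\operatorname{diag}(1,\hat\varepsilon,\hat\varepsilon,\hat\varepsilon),$$

with a small $\hat\varepsilon>0$. For every $\hat\varepsilon\le1/64$ we have $Y_0\preceq Y_\star$, but $(Y_1)_{33}=-2\hat\varepsilon$. The first two entries stay positive, so the third stays negative. Hence $(X_k)_{44}<0$ for all $k\ge2$ for which $X_k$ is defined.

Neither of the last two examples contradicts Theorem 4.1 of [2], which assumes $Q\succ0$ and $Y_0=F(0)$.

## 7. Concluding Remarks

The modified iteration has the same linearization at the solution as the basic iteration, but it is much less robust. Over $\mathcal D_\kappa$, the thresholds for (1.2) are of order $\kappa^{-1}$ for an error in the starting matrix and $\kappa^{-2}$ for arbitrary errors at every step. For unbiased random errors and a start at the solution, the threshold is $\kappa^{-3/2}$ up to a logarithmic factor.

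For example, let $\epsilon=2^{-24}$, the unit roundoff of single precision, and let $\kappa=1450$. Theorem 4.1 gives an $\epsilon$-perturbed sequence that breaks down, whereas (2.2) bounds the limiting error of the basic iteration by $10^{-4}$. Our examples are diagonal, so their errors are ordinary entrywise relative errors. The results nevertheless concern the model (1.4); we do not claim that a particular machine arithmetic produces these errors.

We have not settled the borderline case $\Gamma=1$, the sharp orders for $n=2$, or the corresponding questions for odd $p$, where the bound $S_p(Y)\preceq F(Y)$ fails.
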